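\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\ALT}{\mathit{ALT}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\begin{document}

\title{Alternating bits is worst-case optimal for separately monotone acceptance regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each trial of rejection sampling decides whether a uniform point of $[0,1]^d$ lies in an acceptance region. Langevin and Waese-Perlman asked how many bits of the point must be revealed to decide this without error, and analysed, for increasing densities, the algorithm that alternates between the coordinates. We solve the problem exactly for the wider class of separately monotone regions, where membership changes at most once along each axis-parallel line. For every $d$, alternating is optimal in the worst case over this class, and the optimal expected cost is $(m+2)d+d^2/2^{m+1}-2^m+1/2$, where $m=\lfloor\log_2 d\rfloor$. We also find all the regions in the class that have this cost. For separately monotone densities in $n$ variables, the worst-case cost of a trial is $n\log_2 n+\Theta(n)$, and we determine it within an additive $\log_2 n+2$. For increasing densities in one variable, it is exactly $5$.
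\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_d$ are independent and uniform on $[0,1]$, and that someone asks whether the integer part of
\[
1/3+X_1+\cdots+X_d
\]
is even. The binary digits of each number can be uncovered from left to right, at unit cost, and the answer must be certain. When $d=1$ this is a comparison with $2/3$, which takes $2$ digits on average. For larger $d$, an obvious plan is to take one digit from each number in turn. Its average cost is $5.5$ when $d=2$, $9.75$ when $d=3$, and about $d\log_2 d+1.5d$ in general.

This question has a special feature: if one number slides from $0$ to $1$ while the others stay fixed, the answer changes at most once. We show that no plan answers it more cheaply than the obvious one, and that no question with this feature is more expensive. In fact, apart from shifts, reflections and changes on null sets, every other such question is strictly cheaper. Questions of this kind arise in rejection sampling.

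\subsection{Rejection sampling}

To sample from a density proportional to $f:[0,1]^n\to[0,1]$, von Neumann's method \cite{von} draws uniform points $(\bfX,Y)\in[0,1]^{n+1}$ until $Y<f(\bfX)$, and returns $\bfX$. Devroye and Gravel \cite{dg} implemented the method in the random bit model of Knuth and Yao \cite{ky}, using an oracle for the extreme values of $f$ on a box.

Langevin and Waese-Perlman \cite{lw} asked for the best order in which to reveal the bits of one trial. They took $f$ to be increasing in every variable, so that its extreme values on a box are found at two corners. They placed the worst-case expected cost between $n+1$ and $2(n+1)^2$, with the upper bound coming from the alternating algorithm. They also asked for optimal algorithms, for worst-case functions, and for exact values in small dimension.

We study these questions for all functions whose extreme values on boxes are found at corners. By Proposition \ref{pro:corners}, these are the \emph{separately monotone} functions. Such a function is monotone on every axis-parallel segment, but may increase on one segment and decrease on a parallel one. Any monotone function of a multilinear polynomial is an example, so the class includes Gibbs weights with multilinear interactions of both signs. As in \cite{lw}, evaluations of $f$ are free.

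\subsection{The setup}

Given a region $R\subseteq[0,1]^d$, let the \emph{colour} $\chi(\bfx)$ be $+1$ on $R$ and $-1$ elsewhere. We use three classes:
\begin{itemize}
\item $\calR_d$, the regions whose colour changes at most once along every axis-parallel segment;
\item $\calG_n$, the separately monotone $f:[0,1]^n\to[0,1]$;
\item $\calF_n\subset\calG_n$, the increasing $f:[0,1]^n\to[0,1)$.
\end{itemize}
If $f\in\calG_n$, then its acceptance region $R_f=\{(\bfx,y):y<f(\bfx)\}$ belongs to $\calR_{n+1}$.

We keep the model of \cite{lw}. Let $\bfX$ be uniform on $[0,1]^d$. A \emph{cut} reveals the next bit of one coordinate, and so halves the closed \emph{feasible box} known to contain $\bfX$. The region \emph{crosses} a box if both colours occupy positive volume in it. An algorithm $A$ knows $R$ and chooses its cuts adaptively, possibly with free randomness independent of $\bfX$. It must halt almost surely, and may halt only when its box is not crossed. We write $|A(R)|$ for its number of cuts, and
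\[
\opt(R)=\inf_A \E|A(R)|.
\]
The alternating algorithm $\ALT$ cuts the coordinates in the order $1,\ldots,d,1,\ldots,d,\ldots$ and halts as soon as it may. Its cuts $kd+1,\ldots,kd+d$ form \emph{round} $k$, for $k\ge0$.

\subsection{The problem and our results}

The worst-case costs of the three classes are
\begin{gather*}
\calS(d)=\sup_{R\in\calR_d}\opt(R),\\
\calB^*(n)=\sup_{f\in\calG_n}\opt(R_f),\qquad
\calB(n)=\sup_{f\in\calF_n}\opt(R_f).
\end{gather*}
The last is the quantity of \cite{lw}. With $m=\lfloor\log_2 d\rfloor$, put
\begin{equation}\label{eq:s}
s(d)=(m+2)d+\frac{d^2}{2^{m+1}}-2^m+\frac12 .
\end{equation}
Our main result is that
\[
\calS(d)=s(d)\qquad\text{for every } d\ge1.
\]
Section \ref{sec:ub} shows that $\ALT$ costs at most $s(d)$ on $\calR_d$, and that no finite bound survives if two colour changes per line are allowed. Section \ref{sec:lb} constructs striped regions in $\calR_d$ on which every algorithm costs at least $s(d)$. The two bounds match for every tail probability as well as for the mean. Section \ref{sec:worst} proves that, up to null sets, these stripes are the only worst cases.

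Section \ref{sec:dens} returns to densities. We prove that $s(n)+2\le\calB^*(n)<s(n)+\log_2 n+4$, that $\calB(1)=5$, and that $\calB(2)\ge65/8$. Our lower bounds of order $n\log n$ use functions that are not increasing, and we do not claim them for $\calB(n)$.\footnote{The arXiv version of \cite{dg} states a bound of $4(n+1)$ bits per trial for densities monotone in at least one coordinate (see Theorem 3 there). For large $n$, our stripes contradict this once a dummy variable is added. The count behind that bound treats the graph above a row of cells as a single monotone curve, which is valid for $n=1$.}

\subsection{Preliminary results}

\begin{pro}\label{pro:corners}
A function on the cube is separately monotone if and only if, on every closed axis-parallel box (possibly degenerate), it attains its maximum and minimum at corners.
\end{pro}

\begin{proof}
If $f$ is separately monotone, the coordinates of any point of the box can be moved to endpoints, one at a time, without decreasing $f$. The same can be done without increasing $f$. Conversely, let $g$ be the restriction of $f$ to an axis-parallel line, with $g(0)\le g(1)$, say. For $u<v$, the corner property on $[0,1]$ gives $g(0)\le g(v)$. On $[0,v]$ it then gives $g(u)\le g(v)$.
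\end{proof}

For $R\in\calR_d$, call a box \emph{pure} if all its corners have the same colour, and \emph{mixed} otherwise. By Proposition \ref{pro:corners}, a pure box has a single colour throughout, so it is not crossed.

A box inside an uncrossed box is uncrossed. We may therefore imagine that algorithms keep cutting after they halt. Then $\PR(|\ALT(R)|>t)$ is the probability that the box after $t$ cuts is crossed, and summing over $t\ge0$ gives the expected cost.

After $t=kd+i$ cuts, where $0\le i<d$, the side lengths of the box of $\ALT$ add up to
\[
W_t=2^{-k}(d-i/2).
\]
Summing over one round gives
\begin{equation}\label{eq:round}
\sum_{i=0}^{d-1}W_{kd+i}=2^{-k}\,\frac{d(3d+1)}{4}.
\end{equation}
Let $r=2(d-2^m)$, so that $0\le r<d$. The sequence $W_t$ decreases, and $W_{md+i}=1+(r-i)/2^{m+1}$ for $0\le i<d$. Hence
\begin{align}
\sum_{t\ge0}\min(1,W_t)
&=md+\frac{d(3d+1)}{2^{m+1}}-\frac{r(r+1)}{2^{m+2}}\notag\\
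&=s(d).\label{eq:sum}
\end{align}
Finally, with $u=d/2^m\in[1,2)$, equation \eqref{eq:s} reads
\[
s(d)=d\log_2 d+\tfrac32d+\tfrac12+d\left(\tfrac12+\tfrac u2-\tfrac1u-\log_2u\right).
\]
The bracket vanishes at $u=1$ and $u=2$, and equals $\pm0.0038\ldots$ at its two critical points. The last term is thus less than $0.004d$ in absolute value.

\section{An upper bound for $\calS(d)$}\label{sec:ub}

For an increasing function, the crossed cells of a grid can be counted along diagonals, as in \cite[Proposition 1]{lw}; see also \cite[Section 3.3]{by}. A region in $\calR_d$ can change colour many times along a diagonal, so we count differently, by growing a cell from one of its corners. The second bound below is needed only in Section \ref{sec:worst}.

\begin{pro}\label{pro:count}
Let $R\in\calR_d$. Divide a box $Q\subseteq[0,1]^d$ into a grid of $M_1\times\cdots\times M_d$ congruent cells, and let $\sigma=\sum_j1/M_j$.
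\begin{enumerate}
\item[(a)] The proportion of mixed cells is at most $\sigma$.
\item[(b)] It is also at most $\sum_j\lambda_j/M_j+2\sigma^2$. Here $\lambda_j$ is the probability that a uniformly random segment spanning $Q$ in direction $j$ has endpoints of different colours.
\end{enumerate}
\end{pro}

\begin{proof}
Choose a cell $C_1\times\cdots\times C_d$ uniformly, let $u_j$ be the right endpoint of $C_j$, and set
\[
F_j=C_1\times\cdots\times C_j\times\{u_{j+1}\}\times\cdots\times\{u_d\}.
\]
Let $E_j$ be the event that $F_{j-1}$ is pure and $F_j$ is mixed. Since $F_0$ is a point and $F_d$ is the cell, some $E_j$ occurs whenever the cell is mixed.

Fix $j$ and condition on all $C_l$ with $l\ne j$. Let $z_0<\cdots<z_{M_j}$ be the grid values in direction $j$. Let $G_i$ be the translate of $F_{j-1}$ whose $j$th coordinate is $z_i$. Call $i\ge1$ \emph{bad} if $G_i$ is pure and some corner of $G_{i-1}$ has the opposite colour. Then $E_j$ occurs exactly when $C_j=[z_{i-1},z_i]$ for a bad $i$.

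We claim that at most one index is bad. Suppose that $i<i'$ are both bad, and let $c$ be the colour of $G_{i'}$. Some line in direction $j$ through a corner of $G_{i'}$ has colour $-c$ at $z_{i'-1}$ and colour $c$ at $z_{i'}$. It changes colour only once, so it has colour $-c$ at $z_i$. Thus the pure box $G_i$ has colour $-c$. As $i$ is bad, some line then has the colours $c,-c,c$ at $z_{i-1},z_i,z_{i'}$, which is impossible.

It follows that $\PR(E_j)\le1/M_j$, and (a) is proved. Taking finer and finer grids shows that $R$ and its axis-parallel slices are Jordan measurable, so $\lambda_j$ is well defined.

For (b), consider the column $[z_0,z_{M_j}]\times\prod_{l\ne j}C_l$. Its two ends are random cells in two facets of $Q$. By (a) in dimension $d-1$, both ends are pure except with probability at most $2\sigma$. They are pure with opposite colours with probability at most $\lambda_j$. If they are pure with the same colour, the column is pure and no index is bad. Hence $\PR(E_j)\le(\lambda_j+2\sigma)/M_j$, and we sum over $j$.
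\end{proof}

\begin{thm}\label{thm:ub}
For every $R\in\calR_d$ and $t\ge0$,
\[
\PR(|\ALT(R)|>t)\le\min(1,W_t).
\]
This holds even if $\ALT$ waits until its box is pure. In particular, $\calS(d)\le s(d)$.
\end{thm}

\begin{proof}
After $t$ cuts, the feasible box is a uniformly random cell of a grid with $\sigma=W_t$. Apply Proposition \ref{pro:count}(a), and then \eqref{eq:sum}.
\end{proof}

One further colour change per line removes every bound, already in the plane.

\begin{pro}\label{pro:two}
For every integer $K\ge1$, there is a region in $[0,1]^2$ whose colour changes at most twice along each axis-parallel line, and on which every algorithm makes more than $K$ cuts.
\end{pro}

\begin{proof}
Let $N=2^K$. Take the union of the open squares of side $N^{-2}$ with lower left corners
\[
\left(\frac iN+\frac j{N^2},\ \frac jN+\frac i{N^2}\right),\qquad 0\le i,j<N.
\]
An axis-parallel line meets at most one of them. Every cell of the $N\times N$ grid contains exactly one, and so is crossed. After at most $K$ cuts, the feasible box still contains such a cell.
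\end{proof}

\section{A lower bound for $\calS(d)$}\label{sec:lb}

For $\theta\in\mathbb R$ and $\eps\in\{-1,1\}^d$, define the \emph{striped region}
\[
Z_{\theta,\eps}=\{\bfx\in[0,1]^d:\lfloor\theta+\eps\cdot\bfx\rfloor\text{ is even}\}.
\]
Along an axis-parallel line, $\theta+\eps\cdot\bfx$ moves monotonically through an interval of length $1$. Its integer part changes once, so $Z_{\theta,\eps}\in\calR_d$.

We first find an optimal algorithm for every region that depends on a single linear form. For threshold functions of finitely many fair bits, it is known that reading the heaviest bits first is optimal; see \cite{bu,fp}. The following version of that principle allows any number of thresholds.

\begin{pro}\label{pro:greedy}
Let $R=\{\bfx:a\cdot\bfx\in\Gamma\}$, where $a\in\mathbb R^d$ has nonzero entries and $\Gamma\subseteq\mathbb R$ is a Borel set. Give the $i$th bit of $X_j$ the weight $|a_j|2^{-i}$. Among all adaptive ways of making $t$ cuts, revealing the $t$ heaviest bits maximizes the probability that the final box is not crossed. Ties may be broken in any fixed order.
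\end{pro}

\begin{proof}
By reflecting coordinates, assume that all $a_j>0$. The form $a\cdot\bfx$ maps a box onto an interval $[L,U]$. It maps the uniform law on the box to a law whose density is positive on $(L,U)$. So the box is uncrossed exactly when $[L,U]$ lies, up to a null set, in $\Gamma$ or in its complement. This property passes to subintervals.

We prove the statement from any starting box, with ``heaviest'' referring to the bits not yet revealed. First consider a fixed set of $t$ cuts, with weights $c_1\ge\cdots\ge c_t$. If the corresponding bits are $\xi_1,\ldots,\xi_t$, the interval becomes
\begin{equation}\label{eq:interval}
\Big[\,L+\sum_i c_i\xi_i,\ \ U-\sum_i c_i(1-\xi_i)\,\Big].
\end{equation}
The $t$ heaviest bits can be revealed by $t$ cuts, since weights decrease along each coordinate. Their sorted weights satisfy $c_i'\ge c_i$. Couple the two experiments by using the same fair bits $\xi_i$. Replacing $c_i$ by $c_i'$ in \eqref{eq:interval} gives a subinterval, so the heaviest bits do at least as well.

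For adaptive strategies we use induction on $t$, the case $t=0$ being trivial. Whatever the first cut is, by induction it is optimal to follow it with the $t-1$ heaviest remaining bits. These do not depend on the value of the first bit. So the strategy does no better than a fixed set of $t$ cuts, which is the case already treated. Randomized strategies are mixtures of deterministic ones.
\end{proof}

\begin{thm}\label{thm:lb}
If $\theta$ is not a dyadic rational, then for every $\eps$, every algorithm $A$ and every $t\ge0$,
\[
\PR(|A(Z_{\theta,\eps})|>t)\ge\min(1,W_t).
\]
In particular, $\calS(d)=\opt(Z_{\theta,\eps})=s(d)$. If $\theta$ is a dyadic rational, then $\opt(Z_{\theta,\eps})<s(d)$.
\end{thm}

\begin{proof}
All coefficients have absolute value $1$, so $\ALT$ reveals the heaviest bits first. By Proposition \ref{pro:greedy}, it suffices to compute the tail probabilities of $\ALT$.

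After $t$ cuts, $\theta+\eps\cdot\bfx$ maps the feasible box onto an interval $[L,L+W_t]$. The box is crossed exactly when this interval has an integer in its interior.

Let $h$ be the shortest side of the box. Every side is a multiple of $h$, and so is $W_t$. Moreover, $L-\theta$ is a sum of independent multiples of $h$, one of which is uniform on $h\mathbb Z/\mathbb Z$. The distance from $L$ to the smallest integer greater than $L$ is therefore uniform on
\[
\{\rho,\ \rho+h,\ \ldots,\ \rho+1-h\},
\]
where $\rho\in(0,h]$ and $\rho\equiv-\theta\pmod h$.

If $\theta$ is not dyadic, then $\rho<h$, and the distance is less than $W_t$ with probability $\min(1,W_t)$. If $\theta$ is dyadic, then for all large $t$ we have $\rho=h$, and the probability is $W_t-h$. Theorem \ref{thm:ub} and \eqref{eq:sum} complete the proof.
\end{proof}

\section{The worst-case regions}\label{sec:worst}

We now show that stripes are the only worst cases. The idea is that an algorithm can choose the order of the cuts in a round according to where $\bfX$ lies. On a worst-case region this freedom must be useless, so in every box, equally many lines in each direction must change colour.

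\begin{thm}\label{thm:worst}
A region $R\in\calR_d$ has $\opt(R)=s(d)$ if and only if it agrees, up to a null set, with some $Z_{\theta,\eps}$ where $\theta$ is not a dyadic rational.
\end{thm}

\begin{proof}
Null sets do not affect $\opt$. By Theorem \ref{thm:lb}, it suffices to assume $\opt(R)=s(d)$ and prove that $R$ agrees almost everywhere with some striped region.

For a box $Q$, consider the segments that span $Q$ in direction $j$ and have endpoints of different colours. Let $\mu_j(Q)$ be the $(d-1)$-dimensional volume of their projection along that direction. Since the colour changes at most once on each line, $\mu_j$ is additive when a box is divided into a grid. Also, $\mu_j([0,1]^d)\le1$.

\emph{Step 1: the directions are balanced.} We show that
\begin{equation}\label{eq:balance}
\mu_j([0,1]^d)=1\quad\text{and}\quad\mu_j(Q)=\mu_l(Q)
\end{equation}
for all $j,l$ and all boxes $Q$ with dyadic corners.

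Fix $\ell\ge0$. For each dyadic cube $Q$ of side $2^{-\ell}$, choose a permutation $\pi_Q$ of $\{1,\ldots,d\}$. For $k\ge\max(\ell,\log_2d)$, let $A_k$ act like $\ALT$ except in round $k$. By then it knows which $Q$ contains $\bfX$, and it cuts coordinate $j$ in position $\pi_Q(j)$ of that round.

Before and after round $k$, the boxes of $A_k$ are those of $\ALT$, so Theorem \ref{thm:ub} bounds the corresponding tail probabilities. Since $\E|A_k(R)|\ge s(d)$, equations \eqref{eq:round} and \eqref{eq:sum} give
\begin{equation}\label{eq:need}
\sum_{i=0}^{d-1}\PR(|A_k(R)|>kd+i)\ge2^{-k}\,\frac{d(3d+1)}4 .
\end{equation}

At time $kd+i$, the possible boxes inside $Q$ form a grid. Their $j$th side is $w_j=2^{-k}$ if $i<\pi_Q(j)$, and $w_j=2^{-k-1}$ otherwise. By Proposition \ref{pro:count}(b), the mixed ones have total volume at most
\[
\sum_jw_j\mu_j(Q)+O(4^{-k}),
\]
where the constant depends only on $d$ and $\ell$. The sum of $w_j$ over $0\le i<d$ is $2^{-k-1}(d+\pi_Q(j))$. Multiplying \eqref{eq:need} by $2^{k+1}$ and letting $k\to\infty$, we obtain
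\begin{equation}\label{eq:perm}
\sum_Q\sum_j(d+\pi_Q(j))\,\mu_j(Q)\ge\frac{d(3d+1)}2 .
\end{equation}

The average of the left side over all choices of the permutations is $\frac{3d+1}2\sum_j\mu_j([0,1]^d)$, which is at most the right side. So every $\mu_j([0,1]^d)$ equals $1$, and \eqref{eq:perm} is an equality for every choice. Exchanging the positions of $j$ and $l$ in a single $\pi_Q$ gives $\mu_j(Q)=\mu_l(Q)$. As $\ell$ was arbitrary, additivity gives \eqref{eq:balance}.

\emph{Step 2: the colour change moves at unit speed.} For each $v\in[0,1]^{d-1}$, the colouring $y\mapsto\chi(v,y)$ has at most one change. So there is a unique $\alpha(v)$ on the circle $\mathbb R/2\mathbb Z$ such that
\begin{equation}\label{eq:phase}
\chi(v,y)=(-1)^{\lfloor\alpha(v)+y\rfloor}\quad\text{for almost all }y\in[0,1].
\end{equation}
This finishes the proof if $d=1$, so let $d\ge2$. The function $\alpha$ is measurable, because
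\[
e^{\mathrm i\pi\alpha(v)}=\frac{\mathrm i\pi}2\int_0^1\chi(v,y)e^{-\mathrm i\pi y}\,dy.
\]
Write $\|\cdot\|$ for the distance to $2\mathbb Z$. By \eqref{eq:phase}, the set of $y$ with $\chi(v,y)\ne\chi(v',y)$ has length $\|\alpha(v)-\alpha(v')\|$.

Fix $j<d$ and write $v=(x_j,z)$, where $z$ holds the other $d-2$ coordinates and is absent if $d=2$. Take dyadic rationals $a<b$ in $[0,1]$, a dyadic box $D$ of values of $z$, and $Q=[a,b]\times D\times[0,1]$. By \eqref{eq:balance}, almost every line in direction $d$ changes colour, and
\begin{align*}
\int_D\|\alpha(b,z)-\alpha(a,z)\|\,dz&=\mu_j(Q)=\mu_d(Q)\\
&=(b-a)\operatorname{vol}(D).
\end{align*}
Hence, for almost every $z$,
\begin{equation}\label{eq:isometry}
\|\alpha(b,z)-\alpha(a,z)\|=b-a
\end{equation}
for all dyadic $a<b$. The left side can only grow when $[a,b]$ is enlarged, since lines in direction $j$ change colour at most once. So \eqref{eq:isometry} extends to all $0\le a<b\le1$.

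Taking $a=0$ gives
\begin{equation}\label{eq:speed}
\alpha(x_j,z)=\alpha(0,z)\pm x_j.
\end{equation}
For a given $z$, the sign can be taken independent of $x_j$. Indeed, opposite signs at $0<a<b<1$ would make the left side of \eqref{eq:isometry} equal to $\min(a+b,2-a-b)>b-a$. At $0$ and $1$ the sign does not matter.

\emph{Step 3: the signs are constant.} Let $\Phi=e^{\mathrm i\pi\alpha}$. Let $P_j$ be the orthogonal projection, acting in the variable $x_j$, onto the span of the orthonormal functions $e^{\pm\mathrm i\pi x_j}$ in $L^2[0,1]$. By \eqref{eq:speed}, $P_j\Phi=\Phi$ for each $j<d$. Thus $\Phi=P_1\cdots P_{d-1}\Phi$, which means that almost everywhere
\[
\Phi(v)=\sum_{\eps\in\{-1,1\}^{d-1}}c_\eps e^{\mathrm i\pi\eps\cdot v}.
\]
For a given $j$, write this sum as $g_+(z)e^{\mathrm i\pi x_j}+g_-(z)e^{-\mathrm i\pi x_j}$. By \eqref{eq:speed}, $g_+g_-=0$ almost everywhere. Both factors are analytic, so one vanishes identically. Therefore all $\eps$ with $c_\eps\ne0$ have the same $j$th entry.

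This holds for every $j$, so the sum has a single term. Since $|\Phi|=1$, we get $\alpha(v)=\theta+\eps\cdot v$ almost everywhere, for some $\theta$. By \eqref{eq:phase}, $R$ agrees almost everywhere with $Z_{\theta,(\eps,1)}$.
\end{proof}

\section{Bounds for $\calB^*(n)$ and $\calB(n)$}\label{sec:dens}

In a region $R_f$, the colour can only change one way along the last coordinate. We therefore place the stripes in the first $n$ coordinates, and account for the comparison variable $Y$ separately.

\begin{thm}\label{thm:dens}
For every $n\ge1$,
\[
s(n)+2\le\calB^*(n)\le s(n+1)<s(n)+\log_2n+4.
\]
If the bits of $Y$ are not charged, the worst-case cost over $\calG_n$ is exactly $s(n)$.
\end{thm}

\begin{proof}
Theorem \ref{thm:ub} gives $\calB^*(n)\le s(n+1)$. With $m=\lfloor\log_2n\rfloor$, equation \eqref{eq:s} gives
\[
s(n+1)-s(n)=m+2+\frac{2n+1}{2^{m+1}}<m+4,
\]
including when $n+1=2^{m+1}$.

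For the lower bound, let $Z\subseteq[0,1]^n$ be a striped region with $\theta=1/3$. Take a non-dyadic $\delta\in(0,1/2)$ and let $f=\delta+(1-2\delta)\mathbf 1_Z$, which lies in $\calG_n$. Suppose that an algorithm for $R_f$ halts on the box $Q\times J$.

If $\delta<Y<1-\delta$, then $Z$ cannot cross $Q$. Conditionally on such a $Y$, the cuts in the first $n$ coordinates thus form an algorithm for $Z$. By Theorem \ref{thm:lb}, the expected number of these cuts is at least $(1-2\delta)s(n)$.

Almost surely $f$ is constant near $\bfX$, so $f(\bfX)$ is not in the interior of $J$. Since $f(\bfX)$ is not dyadic, the algorithm has read $Y$ at least up to the first bit where it differs from $f(\bfX)$. This takes $2$ bits on average. Letting $\delta\to0$ proves both lower bounds.

Finally, suppose that the bits of $Y$ are free. Alternate between $X_1,\ldots,X_n$. Before each cut, compare $Y$ with the least and greatest corner values of $f$ on the current box, which almost surely takes finitely many bits. Halt if $Y$ is not between them. For almost every value $y$ of $Y$, this procedure halts once the box is pure for $\{f>y\}\in\calR_n$. By Theorem \ref{thm:ub}, its expected cost is at most $s(n)$.
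\end{proof}

Proposition \ref{pro:greedy} also applies to the question in \cite{lw} about increasing functions in small dimension. The lower bounds given there are $\calB(1)\ge2$ and $\calB(2)\ge3$.

\begin{thm}\label{thm:small}
We have $\calB(1)=5$ and $65/8\le\calB(2)\le26/3$.
\end{thm}

\begin{proof}
By \cite[Theorem 1]{lw}, $\calB(n)$ is at most
\begin{equation}\label{eq:lw}
\sum_{k\ge0}\sum_{i=0}^n\left(1-(1-2^{-k-1})^i(1-2^{-k})^{n+1-i}\right).
\end{equation}
This equals $5$ for $n=1$ and $26/3$ for $n=2$.

For the lower bounds, let $f_\theta$ be $x_1+\theta$ if $n=1$, and $x_1+x_2-\frac12+\theta$ if $n=2$, with values truncated to $[0,1]$. Up to a null set, $R_{f_\theta}$ is a half-space with coefficients $\pm1$. For small $\theta>0$, the probability that it crosses the box of $\ALT$ after $t$ cuts does not depend on $\theta$. Call this probability $q_t$.

Fix $T$, and take $\theta$ small enough for all $t\le T$. Only finitely many boxes can be reached in at most $T$ cuts. For small $\eta>0$, each of them that is crossed by $R_{f_\theta}$ is also crossed by the region of $(1-\eta)f_\theta\in\calF_n$. Proposition \ref{pro:greedy} now gives $\calB(n)\ge\sum_{t\le T}q_t$. Hence $\calB(n)\ge\sum_{t\ge0}q_t$.

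Let $n=1$. For small $\theta$, the line $y=x_1+\theta$ meets every interior line of a dyadic $M_1\times M_2$ grid and avoids the grid points. It crosses $M_1+M_2-1$ cells, so the $q_t$ are exactly the terms of \eqref{eq:lw}.

Let $n=2$. After reflecting $x_1$ and $x_2$, the region is $x_1+x_2+y<\frac32+\theta$. For small $\theta$, a box on which the sum ranges over $[L,U]$ is crossed exactly when $L\le\frac32<U$. This gives $q_0=q_1=q_2=1$.

For $M=2^k\ge2$, index the cubes of side $1/M$ by $\{0,\ldots,M-1\}^3$. The table lists the crossed cubes, with the fraction of each that remains crossed after one and after two further cuts.
\[
\begin{array}{c|c|c|c}
\text{sum of indices}&\text{number}&\text{one cut}&\text{two cuts}\\\hline
3M/2-2&3M^2/4&1&3/4\\
3M/2-1&3M^2/4&1&1\\
3M/2&3M^2/4-2&1/2&1/4
\end{array}
\]
So $q_{3k}+q_{3k+1}+q_{3k+2}=\frac{45}{8M}-\frac7{2M^3}$, and
\[
\sum_{t\ge0}q_t=3+\frac{45}8-\frac12=\frac{65}8.\qedhere
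\]
\end{proof}

\section{Conclusion}

The alternating algorithm of Langevin and Waese-Perlman extends to every region that can be tested at the corners of boxes. On that class, its worst-case cost $s(d)$ cannot be improved in any dimension, and stripes with a non-dyadic shift are the only regions that force this cost. If two colour changes per line are allowed, the worst-case cost is unbounded.

Two questions remain from Section \ref{sec:dens}. The difference $\calB^*(n)-s(n)$, which is the price of the comparison variable, lies between $2$ and $\log_2n+4$, and we do not know whether it is bounded. We also do not know where $\calB(2)$ lies between $65/8$ and $26/3$.

\begin{thebibliography}{9}

\bibitem{von} J. von Neumann, Various techniques used in connection with random digits, National Bureau of Standards Applied Mathematics Series 12, 36--38 (1951).

\bibitem{dg} L. Devroye and C. Gravel, The expected bit complexity of the von Neumann rejection algorithm, Statistics and Computing 27(3), 699--710 (2017). arXiv:1511.02273.

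\bibitem{ky} D. E. Knuth and A. C. Yao, The complexity of nonuniform random number generation, in Algorithms and Complexity: New Directions and Recent Results, Academic Press, 357--428 (1976).

\bibitem{lw} L.-R. Langevin and A. Waese-Perlman, Optimally revealing bits for rejection sampling, arXiv:2509.24290 (2025).

\bibitem{by} E. Blais and Y. Yoshida, A characterization of constant-sample testable properties, arXiv:1612.06016 (2016).

\bibitem{bu} E. Boros and T. \"Unl\"uyurt, Diagnosing double regular systems, Annals of Mathematics and Artificial Intelligence 26, 171--191 (1999).

\bibitem{fp} A. Fiat and D. Pechyony, Decision trees: more theoretical justification for practical algorithms, in Algorithmic Learning Theory, Springer (2004).

\end{thebibliography}

\end{document}
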